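# Tight Horizon-Free Bounds for the Mirror Problem and Private Online Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Lyu, Nelson, Sarlós and Stemmer (2024) proved that privately monitoring a stream for $T$ steps incurs error $\Omega(\log T)$. They also showed that *joint* differential privacy removes the dependence on $T$. Their algorithms for the *mirror problem* and for *online prediction* of point functions make $O(\varepsilon^{-2}\log^2(1/\delta))$ mistakes at any horizon. Sanyal (2026) obtained a horizon-free bound, again quadratic in $1/\varepsilon$, for all Littlestone classes.

We determine how far these bounds can be improved. The optimal exponent of $1/\varepsilon$ is $3/2$. Our upper bounds hold for every $T$. Our lower bounds assume $\varepsilon\le 1/2$, $0<\delta\le\varepsilon^3$, and that $T$ is sufficiently large in terms of the other parameters.

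- The optimal horizon-free mistake bound is $\Theta(\varepsilon^{-3/2}\log(1/\delta))$, both for the mirror problem and for point functions over an infinite domain.
- Every class of Littlestone dimension $d\geq 1$ has a predictor that is jointly private on non-adaptive streams and makes $O(d\,\varepsilon^{-3/2}\log\frac1\delta)+O_d(\varepsilon^{-1}\log\frac1{\varepsilon\delta})$ mistakes on realizable streams.
- For each $d$, some class requires $\Omega(d\,\varepsilon^{-3/2}\log\frac1\delta)$ mistakes. For $d\ge2$, *every* class requires $\Omega(d\,\varepsilon^{-3/2})$.

## 1 Introduction

Many online algorithms give each answer only to the user who asked for it. Such an answer may depend freely on that user's data, provided that the answers given to everybody else do not. This requirement is called joint differential privacy (Kearns et al., 2014). Unlike standard differential privacy under continual observation, it permits accuracy guarantees that do not deteriorate with time. We study the price of such guarantees.

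We first fix the setting. Write $X\approx_{\varepsilon,\delta}X'$ if, for every event $F$, we have $\Pr[X\in F]\le e^\varepsilon\Pr[X'\in F]+\delta$, and likewise with $X$ and $X'$ exchanged. For a sequence $Y$, let $Y_{-i}$ be the sequence obtained by deleting entry $i$ and closing the gap. Logarithms are natural.

**Definition 1.** An online algorithm $\mathcal A$, with one input and one output in each round $t\in[T]$, is *$(\varepsilon,\delta)$-jointly differentially private* (JDP) if $\mathcal A(\sigma)_{-i}\approx_{\varepsilon,\delta}\mathcal A(\sigma')_{-i}$ for every $i$ and all fixed input streams $\sigma,\sigma'$ that differ only in round $i$.

The basic task in this model is to change one's answer after enough events have occurred.

**Problem 2 (The mirror problem; Cohen et al., 2024).** A delay $K\ge1$ is given. Each input is a bit, and a round with input $1$ is an *event*. The algorithm must output $0$ on non-events and on the first $K$ events. Every later event on which it outputs $0$ is a *mistake*.

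The main application is *private online prediction* (Kaplan et al., 2023). In round $t$, a predictor for a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ sees a point $x_t$, outputs a bit $\hat y_t$, and then sees the label $y_t$. It makes a mistake if $\hat y_t\ne y_t$. It must be JDP with respect to the examples $(x_t,y_t)$ on all streams. Mistakes are counted on *realizable* streams, which are those labeled by some member of $\mathcal H$. Without privacy, the optimal deterministic mistake bound is the Littlestone dimension $\mathrm{Ldim}(\mathcal H)$ (Littlestone, 1988).

We call a mistake bound *horizon-free* if it can be achieved for every $T$. The algorithm is allowed to know $T$.

### 1.1 Prior Works on the Mirror Problem and Private Prediction

**Upper bounds.** The sparse vector technique (Dwork et al., 2009) solves the mirror problem with $O(\varepsilon^{-1}\log(T/\delta))$ mistakes. For classes of dimension $d$, Kaplan et al. (2023) gave a predictor with $\tilde O(d^2/\varepsilon^2)$ mistakes, and Lyu (2025) gave a private online learner with $\tilde O(d^{9.5}/\varepsilon)$ mistakes. Both bounds hide logarithmic factors in $T$ and $1/\delta$.

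Cohen et al. (2024) obtained the horizon-free bound $O(\varepsilon^{-2}\log^2(1/\delta))$ for the mirror problem and for point functions. Building on their mirror, Sanyal (2026) obtained $2^{2^{O(d^2)}}\varepsilon^{-2}\log^2(2/(\varepsilon\delta))$ expected mistakes for every class of dimension $d$. Thus, in these results, removing the horizon raises the dependence on $\varepsilon$ from $1/\varepsilon$ to $1/\varepsilon^2$.

**Lower bounds.** The lower bounds of Cohen et al. (2024), Li et al. (2024) and Sanyal (2026) concern standard differential privacy and do not apply under JDP. For the two problems above, we know of no earlier lower bound that grows faster in $1/\varepsilon$ than the $\Omega(\varepsilon^{-1}\log(\varepsilon/\delta))$ given by group privacy.

### 1.2 Our Contributions

Neither $1/\varepsilon$ nor $1/\varepsilon^2$ is the right answer. Hidden constants below are absolute unless they carry a subscript.

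**Theorem 3.**

(a) *Let $0<\varepsilon\le1/2$ and $0<\delta\le\varepsilon^3$. There is $T_0=T_0(\varepsilon,\delta)$ such that, for all $K\ge1$ and $T\ge K+T_0$, every $(\varepsilon,\delta)$-JDP algorithm for the mirror problem makes $\Omega(\varepsilon^{-3/2}\log(1/\delta))$ expected mistakes on some input.*

(b) *Let $0<\varepsilon\le1$ and $0<\delta\le1/2$. For every $K$, there is an $(\varepsilon,\delta)$-JDP algorithm for the mirror problem that does not know $T$ and always makes $O(\varepsilon^{-3/2}\log(1/\delta))$ mistakes.*

Part (a) is proved in Section 2 and part (b) in Section 3.

**Deletion-stable strings.** Both parts come down to the following notion.

**Definition 4.** A random string $Y\in\{0,1\}^n$ is *$(\varepsilon,\delta)$-stable* if $Y_{-i}\approx_{\varepsilon,\delta}Y_{-n}$ for all $i\in[n]$. An infinite sequence is $(\varepsilon,\delta)$-stable if $Y_{-i}\approx_{\varepsilon,\delta}Y$ for all $i$.

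The case $\varepsilon=\delta=0$ is known as spreadability. An infinite spreadable sequence is exchangeable (Ryll-Nardzewski, 1957), and a version of spreadability with additive error was studied by Dodos et al. (2021). Our question is how quickly an $(\varepsilon,\delta)$-stable string can move from $0$ to $1$. Shifts caused by one user also appear in the work of Andersson et al. (2026) on continual counting. There the inputs shift, whereas here the outputs do.

#### 1.2.1 Application: Private online prediction

**Theorem 5.** *Let $\mathrm{Ldim}(\mathcal H)=d\ge1$, $0<\varepsilon\le1$ and $0<\delta\le1/2$. There is an $(\varepsilon,\delta)$-JDP predictor that does not know $T$ and, on every realizable stream, always makes at most*
$$O\Big(\frac{d}{\varepsilon^{3/2}}\log\frac1\delta\Big)+O_d\Big(\frac1\varepsilon\log\frac1{\varepsilon\delta}\Big)$$
*mistakes.*

**Theorem 6.** *Let $0<\varepsilon\le1/2$ and $0<\delta\le\varepsilon^3$, and let $T$ be sufficiently large in terms of $d,\varepsilon,\delta$. Every $(\varepsilon,\delta)$-JDP predictor for $\mathcal H$ has a realizable stream on which its expected number of mistakes is*

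(a) *$\Omega(d\,\varepsilon^{-3/2})$, if $\mathcal H$ is any class of Littlestone dimension $d\ge2$;*

(b) *$\Omega(d\,\varepsilon^{-3/2}\log(1/\delta))$, if $d\ge 1$ and $\mathcal H$ consists of the indicators of the $d$-element subsets of an infinite domain.*

The class in (b) has dimension $d$, and for $d=1$ it is the class of point functions. Three consequences follow for $\varepsilon\le 1/2$ and $\delta\le\varepsilon^3$.

- The optimal horizon-free bound for point functions is $\Theta(\varepsilon^{-3/2}\log(1/\delta))$.
- For each fixed class of finite dimension at least $2$, it lies between $\Omega(\varepsilon^{-3/2})$ and $O_d(\varepsilon^{-3/2}\log(1/\delta))$.
- Once $\varepsilon$ is small enough in terms of $d$, its worst case over classes of dimension $d$ is $\Theta(d\,\varepsilon^{-3/2}\log(1/\delta))$.

**Remark 7.** The horizon in our lower bounds is a hypergraph Ramsey number. The sparse vector bound shows that some condition on $T$ is necessary, but we do not determine the trade-off at moderate horizons. The constant in the second term of Theorem 5 is triply exponential in $d$. Hence that theorem improves on Sanyal (2026) for each fixed $d$, but not uniformly in $d$.

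We use standard properties of $\approx_{\varepsilon,\delta}$ without comment. It is preserved by post-processing and by mixtures, it extends from events to $[0,1]$-valued functions, and its parameters add under composition. Changing both sides by $\zeta$ in total variation adds at most $(1+e^\varepsilon)\zeta$ to $\delta$.

## 2 A Lower Bound for the Mirror Problem

### 2.1 Proof Overview

When the horizon is long, Ramsey's theorem supplies rounds on which the algorithm essentially ignores arrival times. Its outputs on those rounds form a stable string. We then prove two facts about stable strings.

First, cut the string into blocks of length $w\approx1/\varepsilon$. The averages of adjacent blocks differ by $O(1/\sqrt w)$ in expectation, as they would for independent, identically distributed bits. Going from average $0$ to average $1$ therefore takes $\Omega(\sqrt w)$ blocks, or $\Omega(w^{3/2})$ bits.

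Second, a stable string is exponentially unlikely to contain a long run of zeros followed at once by a long run of ones. We apply this to the block averages, rounded at a random threshold. It follows that they must cross the threshold $\Omega(\log(1/\delta))$ times before settling above it. By the first fact, each crossing costs $\Omega(w^{3/2})$ bits on average.

### 2.2 The Formal Details

#### 2.2.1 From algorithms to stable strings

This use of Ramsey's theorem follows Alon et al. (2019) and Cohen et al. (2024, Section 3).

**Lemma 8.** *For all $n\ge2$ and $\delta>0$ there is $R_0$ with the following property. Let $\mathcal A$ be an $(\varepsilon,\delta)$-JDP online algorithm with binary inputs and outputs, where $\varepsilon\le1/2$. Every set of $R_0$ rounds contains rounds $t_1<\dots<t_n$ such that, when the events are exactly these rounds, the outputs on them form an $(\varepsilon,2\delta)$-stable string.*

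*Proof.* For a set $J$ of $n-1$ rounds, let $P_J$ be the law of the outputs on $J$ when the events are exactly $J$. Partition the distributions on $\{0,1\}^{n-1}$ into finitely many cells of total variation diameter at most $\delta/2$. Color $J$ by the cell containing $P_J$.

For large $R_0$, the hypergraph Ramsey theorem gives a set $I=\{t_1<\dots<t_n\}$ whose $(n-1)$-subsets all have the same color. Let $Y$ be the outputs on $I$ when the events are $I$. Privacy gives $Y_{-i}\approx_{\varepsilon,\delta}P_{I\setminus\{t_i\}}$. The latter law is within $\delta/2$ of $P_{I\setminus\{t_n\}}$, which is the law of $Y_{-n}$ because $\mathcal A$ is online. ∎

#### 2.2.2 The key lemmas

We need a form of group privacy. Let $Y$ be $(\varepsilon,\delta)$-stable. Let $I\subseteq(a,n]$ have $r$ elements and maximum $a+r+g$. Then
$$Y_I\ \approx_{g\varepsilon,\ ge^{g\varepsilon}\delta}\ Y_{(a,a+r]}.\tag{1}$$
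To see this, pick $j\notin I$ with $a<j<\max I$. Lower every element of $I$ above $j$ by one, obtaining $I'$. The map that extracts $Y_I$ from $Y_{-j}$ extracts $Y_{I'}$ from $Y_{-n}$, so $Y_I\approx_{\varepsilon,\delta}Y_{I'}$. Repeating this $g$ times gives (1).

**Lemma 9 (Block averages move slowly).** *Let $Y$ be $(\varepsilon,\delta)$-stable with $\delta\le\varepsilon^2$, and let $w\le1/(100\varepsilon)$ be a power of two. If $A,A'$ are the averages of $Y$ on two adjacent intervals of length $w$, then $\mathbb E(A-A')^2\le2/w$.*

*Proof.* Let $v(u)$ be the maximum of $\mathbb E(A-A')^2$ over pairs of adjacent intervals of length $u$. Then $v(1)\le1$.

Let $u\le w/2$, and let $A_1,\dots,A_4$ be the averages on four consecutive intervals of length $u$. Put $e_{ij}=\mathbb E(A_i-A_j)^2$. Expanding the squares gives
$$4\,\mathbb E\Big(\frac{A_1+A_2}2-\frac{A_3+A_4}2\Big)^2=e_{13}+e_{14}+e_{23}+e_{24}-e_{12}-e_{34}.$$
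By (1) with $g\le2u$, every $e_{ij}$ with $i<j$ satisfies
$$e^{-2u\varepsilon}e_{12}-3u\delta\ \le\ e_{ij}\ \le\ e^{2u\varepsilon}e_{12}+3u\delta .$$
For $0\le x\le0.01$ we have $4e^x-1-e^{-x}\le2+6x$. Hence
$$v(2u)\le\tfrac12(1+6u\varepsilon)\,v(u)+4u\delta.$$
So $z(u)=u\,v(u)$ satisfies $z(2u)\le(1+6u\varepsilon)z(u)+8u^2\delta$. Iterating over $u=1,2,4,\dots,w/2$ gives $z(w)\le e^{6w\varepsilon}(1+3w^2\delta)\le2$. ∎

The next lemma contracts a probability by about $e^\varepsilon/2$ per step, as does the potential argument of Cohen et al. Their factor $1/2$ comes from halving a time interval. Ours comes from two disjoint events that a single deletion merges.

**Lemma 10 (Sharp steps are rare).** *Let $Z\in\{0,1\}^N$ be $(0.01,\delta')$-stable. If $1\le r\le j$ and $j+r<N$, then*
$$P_r:=\Pr\big[Z_{(j-r,j+r]}=0^r1^r\big]\le0.51^{r-1}+3\delta'.$$

*Proof.* The case $r=1$ is trivial, so let $r\ge2$. Let $E$ be the event in the statement, and let $E'$ be the same event moved one position to the right. Comparing $Z_{-1}$ with $Z_{-N}$ gives $\Pr[E']\ge e^{-0.01}P_r-\delta'$.

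The events $E$ and $E'$ disagree on $Z_{j+1}$, so they are disjoint. Each implies that $Z_{-(j+1)}$ equals $0^{r-1}1^{r-1}$ on $(j-r+1,j+r-1]$. Therefore $\Pr[E]+\Pr[E']\le e^{0.01}P_{r-1}+\delta'$.

Together, these inequalities give $P_r\le0.51P_{r-1}+1.01\delta'$. The claim follows by induction. ∎

**Theorem 11.** *Let $0<\varepsilon\le1/2$ and $0<\delta\le2\varepsilon^3$. Let $Y$ be an $(\varepsilon,\delta)$-stable string of length $n\ge\varepsilon^{-2}\log(1/\delta)$, and let $M$ be its expected number of zeros.*

(a) *If $\Pr[Y_1=0]\ge1/2$, then $M=\Omega(\varepsilon^{-3/2})$.*

(b) *If $\Pr[Y_1=1]\le\delta$, then $M=\Omega(\varepsilon^{-3/2}\log(1/\delta))$.*

*Proof.* Under the hypothesis of (b), relation (1) gives
$$\Pr[Y_j=1]\le j\,e^{(j-1)\varepsilon}\delta.\tag{2}$$
This is at most $\sqrt\delta\le1/2$ for $j\le1+\frac14\log(1/\delta)$, so $M=\Omega(\log(1/\delta))$. Under the hypothesis of (a), $M\ge1/2$. We may therefore assume that $\varepsilon$, and with it $\delta$, is below a small absolute constant.

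Let $w$ be the largest power of two not exceeding $1/(100\varepsilon)$. Note that $w\le\delta^{-1/3}$. Let $A_b$ be the average of $Y$ on the $b$th block of length $w$. By Lemma 9,
$$\mathbb E|A_b-A_{b+1}|\le\sqrt{2/w}.\tag{3}$$
All the blocks used below lie within $[n]$.

*Part (a).* By (1), $\Pr[Y_j=0]\ge0.45$ for $j\le w$, so $\mathbb E[1-A_1]\ge0.45$. By (3), $\mathbb E[1-A_b]\ge0.2$ for all $b\le1+\sqrt w/6$. Hence $M\ge w^{3/2}/30$.

*Part (b).* Set $r=\lceil2\log(1/\delta)\rceil$, $q=\lfloor\sqrt w/6000\rfloor$ and $N=2rq$. Draw $\tau$ uniformly from $(0,1)$, independently of $Y$, and put $Z_b=\mathbf 1[A_b>\tau]$ for $b\in[N]$. Deleting an entry of $Z$ amounts to deleting $w$ entries of $Y$. By (1), $Z$ is $(0.01,2w\delta)$-stable.

Divide $Z$ into $q$ consecutive *groups* of length $2r$. A *switch* in a string is a pair of unequal adjacent bits. We bound the probabilities of three bad events.

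1. *$Z$ has more than $r/500$ switches.* We have $\Pr[Z_b\ne Z_{b+1}]=\mathbb E|A_b-A_{b+1}|$. So the expected number of switches is at most $2rq\sqrt{2/w}\le r/2000$. This event has probability at most $1/4$.

2. *The first group contains a one.* By (2), this event has probability at most $(2rw)^2e^{0.02r}\delta=O(r^2\delta^{1/4})$.

3. *Some two adjacent groups together have at most $r/500$ switches, the first has at least $r$ zeros, and the second has at least $r$ ones.* Fix the pair of groups. The number of strings of length $4r$ with these properties is at most
$$2\sum_{i\le r/500}\binom{4r}{i}\le2(2000e)^{r/500}\le2e^{0.02r}.$$
Each such string contains $0^r1^r$ as a subsequence. By (1) with $g\le2r$, and then Lemma 10, it occurs at the fixed location with probability at most
$$e^{0.02r}\big(0.51^{r-1}+6w\delta+4rw\delta\big)=O(e^{0.02r}rw\delta).$$
Summing over strings and pairs of groups gives $O(qrw\,\delta^{0.92})=O(r\delta^{0.42})$.

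For small $\delta$, with probability at least $1/2$ none of the three events occurs. In that case, induction along the groups shows that each has at least $r$ zeros. Since $\Pr[Z_b=0]=\mathbb E[1-A_b]$,
$$M\ge w\sum_{b\le N}\Pr[Z_b=0]\ge\frac{wqr}{2}=\Omega\big(\varepsilon^{-3/2}\log(1/\delta)\big).\qquad∎$$

#### 2.2.3 The reduction

*Proof of Theorem 3(a).* Fix the first $K-1$ inputs to be events. Apply Lemma 8 to the remaining rounds, with $n=\lceil\varepsilon^{-2}\log(1/\delta)\rceil$. The resulting string $Y$ is $(\varepsilon,2\delta)$-stable. Also $Y_1=0$, because $Y_1$ is the output on the $K$th event.

By Theorem 11(b), $Y$ has $\Omega(\varepsilon^{-3/2}\log(1/\delta))$ zeros in expectation. All of them except $Y_1$ are mistakes. Since $\Pr[Y_2=0]\ge1-2\delta\ge3/4$, discarding $Y_1$ loses only a constant factor. ∎

## 3 An Optimal Algorithm for the Mirror Problem

### 3.1 Proof Overview

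Our algorithm samples a stable string in advance and reads one bit of it at each event. So we need a short stable string that begins with $0$ and ends with $1$.

Switching at a random position does not work, because a deletion merges two possible switching positions and doubles the probability of one outcome. Cohen et al. use independent bits with increasing biases. A deletion then shifts the bias of every later bit, and hiding all these shifts takes about $1/\varepsilon^2$ bits.

We let the bias follow a hidden random walk with a small drift $\eta$. Deleting a bit has the same effect as giving the walk one extra step $U$. If the steps have size about $1/w$, the walk's own fluctuations can absorb $U$ over the next $w$ positions. The likelihood ratio is then roughly $e^{US}$, where $S$ has order $\sqrt w$.

The gain comes from averaging over $U$, which is hidden and nearly symmetric. Its random part cancels to first order, leaving a privacy loss of about $\eta\sqrt w+1/w$. Taking $w\approx1/\varepsilon$ allows $\eta\approx\varepsilon^{3/2}$. The walk carries the bias from about $\varepsilon$ to about $1-\varepsilon$, and a simpler construction handles the two ends.

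### 3.2 The Formal Details

An *$(\varepsilon,\delta)$-ramp from $p$ to $p'$* is an $(\varepsilon,\delta)$-stable string of length at least $2$ with two further properties. Its first bit is $\mathrm{Bern}(p)$ and its last bit is $\mathrm{Bern}(p')$. These two bits and the rest of the string are mutually independent.

**Lemma 12 (Gluing).** *Let $Y$ be an $(\varepsilon,\delta)$-ramp from $p$ to $p'$, of length $n$. Let $Y'$ be an independent $(\varepsilon',\delta')$-ramp from $p'$ to $p''$, of length $n'$. Then the concatenation $W=Y_{-n}Y'$ is an $(\varepsilon+\varepsilon',\delta+\delta')$-ramp from $p$ to $p''$.*

*Proof.* The first $n$ bits of $W$ have the law of $Y$ and are independent of $Y'_{-1}$. So deleting a position $i<n$ gives the law of $(Y_{-i},Y'_{-1})$. Deleting the $i$th position of $Y'$ gives $(Y_{-n},Y'_{-i})$. By composition, both are $(\varepsilon+\varepsilon',\delta+\delta')$-close to $(Y_{-n},Y'_{-n'})$, which is $W$ without its last bit. The conditions on the end bits are inherited. ∎

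For the next two lemmas, fix $0<\rho\le1/10$ and $m\ge12$, and let $w=\lceil m/\rho\rceil$. Note that prefixes of stable sequences are stable.

#### 3.2.1 The two ends

**Lemma 13.** *There are $(O(\rho),O(e^{-m}))$-ramps of length $2w+1$ from $0$ to $\rho$ and from $1-\rho$ to $1$.*

*Proof.* Draw $F\ge1$ with $\Pr[F=j]=f(j)\propto(1-\rho)^{|j-w-1|}$. Let $Y$ be $0^{F-1}1$ followed by infinitely many independent $\mathrm{Bern}(\rho)$ bits. The sequence $Y_{-i}$ has the same form, except that the position of its first one has law
$$f'(j)=\begin{cases}f(j),&j<i,\\ f(j+1)+f(i)\,\rho(1-\rho)^{j-i},&j\ge i.\end{cases}$$
For $j\ge i$ we have $f(i)(1-\rho)^{j-i}\le f(j)$. Hence $1-\rho\le f'(j)/f(j)\le(1-\rho)^{-1}+\rho$, and $Y$ is $(O(\rho),0)$-stable.

Keep the first $2w+1$ bits and condition on $2\le F\le2w$. This condition fails with probability at most $2e^{-m}$. The result is a ramp from $0$ to $\rho$ with the stated parameters.

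Reversing and complementing it gives a ramp from $1-\rho$ to $1$. The parameters grow by a constant factor, since we compare $Y_{-i}$ with $Y_{-1}$ through $Y_{-(2w+1)}$. ∎

#### 3.2.2 The key lemma

**Lemma 14.** *There is an $(O(\rho),O(e^{-m/2}))$-ramp from $\rho$ to $1-\rho$ of length $n=\lceil2w/\sqrt\rho\rceil+1$.*

*Proof.* Define $\phi(x)=\rho+(1-2\rho)(3x^2-2x^3)$ on $[0,1]$. Extend it by $\rho$ on the left and by $1-\rho$ on the right. Put $\phi_1=\phi$ and $\phi_0=1-\phi$. For $y\in\{0,1\}$ and all real $x,v$,
$$\phi_y\ge\rho,\qquad|\phi_y'|\le\tfrac32,\qquad|\phi_y(x+v)-\phi_y(x)-v\phi_y'(x)|\le3v^2,\qquad(\phi_y')^2\le12\phi_y.\tag{4}$$
The last inequality holds because $\phi_y(x)+v\phi'_y(x)+3v^2\ge0$ for every $v$.

Let $\eta=\sqrt\rho/w$. Let $X_1=0,X_2,\dots$ be a random walk with independent $N(\eta,1/w^2)$ steps. Given the walk, draw $Y_j\sim\mathrm{Bern}(\phi(X_j))$ independently. We first show that the infinite sequence $Y$ is stable.

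Let $P_x$ be the law of the bits when the walk starts at $x$. Condition on $X_i=x$ and on $Y_1,\dots,Y_{i-1}$. The remainder of $Y$ has law $P_x$. The remainder of $Y_{-i}$ has law $\mathbb E_UP_{x+U}$, where
$$U=(\xi+\sqrt\rho)/w,\qquad\xi\sim N(0,1).$$
It suffices to compare these two laws for each fixed $x$.

**Step 1: a likelihood ratio.** Let $\gamma_t=\max\{0,1-t/w\}$. For real $u$, define a law $Q_u$ on sequences $(\zeta_t,y_t)_{t\ge0}$ as follows. The walk $\zeta$ starts at $x$. Its first $w$ steps are $N(\eta+u/w,1/w^2)$, and its later steps are $N(\eta,1/w^2)$. Given $\zeta$, the bits $y_t\sim\mathrm{Bern}(\phi(\zeta_t+u\gamma_t))$ are independent.

The process $\zeta_t+u\gamma_t$ is our original walk started at $x+u$. So the bits have law $P_{x+u}$ under $Q_u$. It therefore suffices to compare $Q_0$ with $\bar Q=\mathbb E_UQ_U$.

Put $G=w(\zeta_w-\zeta_0-w\eta)$, which is $N(0,w)$ under $Q_0$. The density of $Q_u$ with respect to $Q_0$ is
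$$L(u)=e^{uG-u^2w/2}\prod_{t<w}\frac{\phi_{y_t}(\zeta_t+u\gamma_t)}{\phi_{y_t}(\zeta_t)}.$$
The density of $\bar Q$ is $\bar L=\mathbb E_UL(U)$. Define
$$a_t=\gamma_t\frac{\phi_{y_t}'(\zeta_t)}{\phi_{y_t}(\zeta_t)},\qquad b_t=\frac1{\phi_{y_t}(\zeta_t)},\qquad S=G+\sum_{t<w}a_t,\qquad R=\sum_{t<w}b_t.$$
By (4), the $t$th factor of the product equals $1+z_t$, where
$$|z_t-ua_t|\le3u^2b_t\qquad\text{and}\qquad a_t^2\le12b_t\le12/\rho.\tag{5}$$

**Step 2: a typical event.** Let $\mathcal G$ be the event that $|S|\le11w\sqrt\rho$ and $R\le5w$. Under $Q_0$ and given $\zeta$, the pairs $(a_t,b_t)$ are independent, with $\mathbb Ea_t=0$, $\mathbb Eb_t=2$ and $\mathbb Ea_t^2\le24$. Bernstein's inequality gives
$$Q_0\Big[\Big|\sum_{t<w} a_t\Big|>9w\sqrt\rho\Big]\le2\exp\Big(-\frac{81w\rho}{48+6\sqrt{12}}\Big)\le2e^{-m}.$$
The Gaussian tail bound gives $Q_0[|G|>2w\sqrt\rho]\le2e^{-m}$. Since $\rho b_t\in[0,1]$, we have $\mathbb Ee^{\rho R}\le e^{2(e-1)\rho w}$, and so $Q_0[R>5w]\le e^{-m}$. Altogether, $Q_0[\mathcal G^c]\le5e^{-m}$.

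We also need $\mathcal G$ to be typical under $\bar Q$. Under $Q_0$ and given $\zeta$,
$$\mathbb E(1+z_t)^2\le1+\frac{(3u/2)^2}{\rho(1-\rho)}.$$
The Gaussian factor of $L(u)$ has second moment $e^{u^2w}$. Hence $\mathbb E_{Q_0}L(u)^2\le e^{3u^2w/\rho}\le e^{(uw)^2/4}$, using $w\rho\ge12$. By Cauchy–Schwarz,
$$\bar Q[\mathcal G^c]\le\sqrt{5e^{-m}}\cdot\mathbb E\,e^{(\xi+\sqrt\rho)^2/8}\le5e^{-m/2}.$$

**Step 3: the density on $\mathcal G$.** Fix an outcome in $\mathcal G$ and let $s=S/w$, so that $|s|\le11\sqrt\rho$. Recall that $1/w\le\rho/12$.

For the upper bound, (5) and $1+z\le e^z$ give $L(u)\le\exp(uS+15u^2w)$ for every $u$. Therefore
$$\bar L\le e^{O(\rho)}\,\mathbb E\,e^{s\xi+2.5\rho\xi^2}=e^{O(\rho)}(1-5\rho)^{-1/2}e^{s^2/(2-10\rho)}=e^{O(\rho)}.$$

For the lower bound, suppose that $|u|\le\sqrt\rho/10$. Then (5) gives $|z_t|\le1/2$ and $z_t^2\le25u^2b_t$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
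$$\log L(u)\ge uS-u^2w/2-28u^2R\ge uS-141u^2w.$$
The event $|\xi|\le1/\sqrt\rho$ has probability at least $1-\rho$ and implies $|U|\le\sqrt\rho/10$. Conditioned on it, $\xi$ has mean $0$ and second moment at most $1$. Jensen's inequality now gives
$$\bar L\ge(1-\rho)\exp\big(s\sqrt\rho-141(1+\rho)/w\big)\ge e^{-O(\rho)}.$$

Steps 2 and 3 show that $Y$ is $(O(\rho),5e^{-m/2})$-stable.

**Step 4: the end bits.** The bit $Y_1$ is $\mathrm{Bern}(\rho)$ and independent of the others. The variable $X_n$ has mean $(n-1)\eta\ge2$ and variance $(n-1)/w^2$. So
$$\Pr[X_n<1]\le e^{-(n-1)\rho/8}\le e^{-m/2}.$$
Keep the first $n$ bits, and replace $Y_n$ by an independent $\mathrm{Bern}(1-\rho)$ bit. This changes the law by at most $e^{-m/2}$ in total variation and yields the required ramp. ∎

#### 3.2.3 The algorithm

Glue the three ramps. Take $\rho$ to be a small constant multiple of $\varepsilon$, and take $m=2\log(1/\delta)+O(1)$. This proves the following.

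**Theorem 15.** *For $0<\varepsilon\le1$ and $0<\delta\le1/2$, there is an $(\varepsilon,\delta)$-ramp $W$ from $0$ to $1$ of length $O(\varepsilon^{-3/2}\log(1/\delta))$.*

For any $a\ge0$, the padded sequence $0^aW1^\infty$ is also $(\varepsilon,\delta)$-stable. Indeed, deleting a padding bit has the same effect as deleting the first or last bit of $W$.

*Proof of Theorem 3(b).* Sample $Y=0^KW1^\infty$. Output $Y_j$ on the $j$th event, and output $0$ on non-events. The number of mistakes is at most the length of $W$.

Suppose that two inputs differ in one round, which is the $j$th event of one of them. The outputs on their common events are then equal-length prefixes of $Y_{-j}$ and of $Y$. Privacy follows from stability. ∎

## 4 Private Online Prediction

### 4.1 Proof Overview

For the lower bound we run the argument of Section 2 in successive phases. Building phases along a shattered tree is a known device, used for private online learning by Sanyal (2026).

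The outline of our predictor is also due to Sanyal (2026). It computes a private list of candidate hypotheses, each from the mistakes of its predecessor, and moves between them using delayed mirrors. Two further ingredients make the leading term linear in $d$.

- Each batch of mistakes privately lowers the Littlestone dimension, so $d$ changes of hypothesis suffice.
- The transitions of different mirrors never overlap. A single example therefore pays the full privacy cost of at most one ramp.

### 4.2 The Formal Details

#### 4.2.1 The lower bound

*Proof of Theorem 6.* Take $R_0$ from Lemma 8, with $n=\lceil\varepsilon^{-2}\log(1/\delta)\rceil$. We build a fixed stream in phases of $2R_0$ rounds. Every unspecified round, including those after the last phase, holds a filler example $(x_0,0)$. Later phases do not affect the mistakes made in earlier ones.

Suppose that the earlier phases are fixed, and consider a point $x$. Let $p_t$ be the probability of predicting $1$ if $x$ appears in round $t$ of the current phase, preceded in that phase only by fillers.

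Given a label $y$, define a binary algorithm for the phase. On input $1$ it feeds $(x,y)$ to the predictor, and on input $0$ it feeds the filler. It outputs $1$ exactly when the prediction equals $y$. This algorithm is online and $(\varepsilon,\delta)$-JDP, and its zeros on events are mistakes of the predictor.

*Part (a).* Take a shattered tree of depth $d$. Let $x_0$ be its root, and move to the child with label $0$. In each of $d-1$ phases, let $x$ be the point at the current node.

Either $p_t\le1/2$ in at least $R_0$ rounds, or $p_t\ge1/2$ in at least $R_0$ rounds. Choose $y=1$ in the first case and $y=0$ otherwise, and apply Lemma 8 to those rounds. The resulting string has $\Pr[Y_1=0]\ge1/2$. By Theorem 11(a), the phase contributes $\Omega(\varepsilon^{-3/2})$ expected mistakes. Then move to the child with label $y$. The stream follows one path of the tree, so it is realizable.

*Part (b).* Let $x_0$ be any point, and use a fresh point $x$ in each phase.

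- If some $p_t>\delta$, place $(x,0)$ in round $t$. This contributes more than $\delta$ expected mistakes.
- Otherwise, apply Lemma 8 with $y=1$. Then $\Pr[Y_1=1]\le\delta$, and Theorem 11(b) gives $\Omega(\varepsilon^{-3/2}\log(1/\delta))$ expected mistakes.

Stop after $\lceil d\varepsilon^{-3/2}\log(1/\delta)/\delta\rceil$ phases of the first kind or $d$ phases of the second kind. In both cases the claimed bound holds. At most $d$ points were labeled $1$ and the domain is infinite, so the stream is realizable. ∎

#### 4.2.2 Lowering the dimension privately

For $V\subseteq\mathcal H$, let $V_{x\to y}=\{h\in V:h(x)=y\}$, and set $\mathrm{Ldim}(\emptyset)=-1$. Let $\mathrm{SOA}_V(x)$ be the label $y$ maximizing $\mathrm{Ldim}(V_{x\to y})$, with ties resolved to $0$. We use three known facts.

- If $V\ne\emptyset$ and $\mathrm{SOA}_V(x)\ne y$, then $\mathrm{Ldim}(V_{x\to y})<\mathrm{Ldim}(V)$ (Littlestone, 1988).
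- The dual class, in which points and hypotheses exchange roles, has Littlestone dimension $d^*\le2^{2^{d+2}}$ (Bhaskar, 2021).
- From every nonempty finite multiset $A$ of examples one can choose a sequence of $O(d)$ examples on which the error rate of each $h\in\mathcal H$ is within $1/8$ of its error rate on $A$ (Vapnik and Chervonenkis, 1971). This uses that the VC dimension is at most $d$.

The next lemma builds on the "good sets" of Malliaris and Shelah (2014), whose majority votes were studied for Littlestone classes by Malliaris and Moran (2022). It combines them with the exponential mechanism (McSherry and Talwar, 2007), restricted to positive scores as in Beimel et al. (2013).

Call two multisets *adjacent* if one is obtained from the other by at most one removal and at most one insertion.

**Lemma 16.** *Let $0<\varepsilon',\delta'\le1/2$ and $B=\lceil (C_d/\varepsilon')\log(1/(\varepsilon'\delta'))\rceil$, where $C_d$ is sufficiently large in terms of $d$. There is an algorithm $\mathsf{Shrink}(V,S)$ that takes $V\subseteq\mathcal H$ and a multiset $S$ of at most $B$ examples, and returns a subclass $V'\subseteq V$, with the following properties.*

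1. *For each $V$, it is $(\varepsilon',\delta')$-differentially private with respect to adjacent multisets.*
2. *Suppose that $|S|=B$, that $\mathrm{SOA}_V$ errs on all of $S$, and that $c\in V$ errs on none of $S$. Then always $c\in V'$ and $\mathrm{Ldim}(V')<\mathrm{Ldim}(V)$.*

*Proof.* Let $\Lambda=2^{d+1}$. For $V'\subseteq V$ and $A\subseteq S$, define the *defect* of $h\in V$ as follows. If $h\in V'$, it is the number of examples of $A$ that $h$ gets wrong. Otherwise, it is the number that $h$ gets right. Define the scores
$$q(S,V')=\max_{A\subseteq S}\Big(|A|-\Lambda\cdot\max_{h\in V}\mathrm{defect}(h)\Big),\qquad q(S,\bot)=B-|S|,$$
where the inner maximum is $0$ if $V$ is empty. The scores are nonnegative integers. They change by at most $1$ between adjacent multisets, since removing an example lowers $q(S,V')$ by $0$ or $1$.

Among the candidates with positive score, sample one with probability proportional to $e^{\varepsilon'q/2}$. Return it, or return $V$ if it is $\bot$.

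*Few candidates have positive score.* If $q(S,V')>0$, then some nonempty $A\subseteq S$ has all defects below $|A|/\Lambda\le|A|/4$. Take the sequence of $O(d)$ examples given by the third fact. Then $V'$ is exactly the set of $h\in V$ that are right on most of this sequence. So there are at most $B^{O(d)}$ candidates with positive score.

*Some candidate has a large score.* If $|S|\le B/2$, then $\bot$ has score at least $B/2$. Otherwise, at least $B/4$ examples of $S$ share a label.

Let $\alpha=1/(2\Lambda)$. Call a multiset $A$ of these examples *good* if every $h\in V$ is right on at most $\alpha|A|$ of them or wrong on at most $\alpha|A|$ of them. If $A$ is not good, the values of some $h$ split it into two parts, each larger than $\alpha|A|$. Split recursively. If no good set appeared at depths $0,\dots,d^*$, we would obtain a shattered tree of depth $d^*+1$ for the dual class.

Hence there is a good $A$ with $|A|\ge\alpha^{d^*}B/4$. The hypotheses that are wrong on at most $\alpha|A|$ of its examples form a candidate with score at least $|A|/2$.

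*Privacy.* Fix adjacent $S,S'$. Consider the exponential mechanism over all candidates that have positive score for at least one of them. Its two output laws are $(\varepsilon',0)$-close. On either input, it picks a candidate of score $0$ with probability at most
$$B^{O(d)}\exp(-\varepsilon'\alpha^{d^*}B/16)\le\delta'/4,$$
by the choice of $C_d$. Our sampler is this mechanism conditioned on a positive score. This proves property 1.

*Correctness.* When $|S|=B$, the candidate $\bot$ has score $0$. So the output $V'$ has a nonempty witness $A$ with all defects below $|A|/\Lambda$. If $c\notin V'$, its defect would be $|A|$. Hence $c\in V'$.

Suppose that $\mathrm{Ldim}(V')=\mathrm{Ldim}(V)=\ell$. Choose $2^\ell$ members of $V'$ that shatter a tree of depth $\ell$. Together they err on fewer than $2^\ell|A|/\Lambda<|A|$ examples of $A$. So all of them are right on some $(x,y)\in A$, and $\mathrm{Ldim}(V_{x\to y})=\ell$. This contradicts $\mathrm{SOA}_V(x)\ne y$. ∎

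#### 4.2.3 The predictor

Set $\varepsilon'=\varepsilon/(6d)$ and $\delta'=\delta/(6d)$, and take $B$ from Lemma 16. For $C_d$ large enough, a truncated two-sided geometric distribution $\mathcal D$ on $\{0,\dots,B\}$ satisfies $D\approx_{\varepsilon',\delta'}D+1$ for $D\sim\mathcal D$. Let $n_0$ be the length of an $(\varepsilon/2,\delta/2)$-ramp from Theorem 15. Put
$$k=n_0+B,\qquad N_j=k+2B(j+1)\quad(0\le j\le d).$$

We define the predictions as a function of the whole stream, and then check that they can be computed online. Each random choice uses its own independent coins.

> **Algorithm 1.** Let $V_0=\mathcal H$ and $g_0=f_0=\mathrm{SOA}_{\mathcal H}$.
>
> **Selection.** For each stage $j=1,\dots,d$:
>
> 1. Let $S_j$ be the first $B$ examples of the stream on which $f_{j-1}$ errs, or all of them if there are fewer. Set $V_j=\mathsf{Shrink}(V_{j-1},S_j)$ and $f_j=\mathrm{SOA}_{V_j}$.
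> 2. Let $E_j$ be the set of rounds in which $g_{j-1}$ or $f_j$ errs. Let $c_j$ be the number of errors of $f_j$ in the first $N_j$ rounds of $E_j$, or in all of $E_j$ if it is smaller.
> 3. Draw $D_j\sim\mathcal D$. If $c_j+D_j<2B$, *accept* the stage and set $g_j=f_j$. Otherwise, *reject* it and set $g_j=g_{j-1}$.
>
> **Prediction.** For each $j$, draw $D_j'\sim\mathcal D$ and a ramp $W^j$, and let $Y^j=0^{N_j+D_j'}W^j1^\infty$. With $r_j(t)=1+|E_j\cap[1,t)|$, output
> $$\hat y_t=f_0(x_t)\oplus\bigoplus_{j\text{ accepted}}Y^j_{r_j(t)}\cdot\big(g_{j-1}(x_t)\oplus g_j(x_t)\big).$$

Acceptance implies $c_j<2B$, and rejection implies $c_j\ge B$. Also, $Y^j_r=0$ for $r\le N_j$, and $Y^j_r=1$ for $r>N_j+k$.

Call stage $j$ *settled at $t$* if, for every $1\le l\le j$, the rounds before $t$ contain $B$ errors of $f_{l-1}$ and $N_l$ elements of $E_l$. The next two claims hold on every stream, realizable or not, and for all $t\le T+1$.

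**Claim 17.** *Suppose that $g_j$ errs at least $N_j$ times before round $t$. Then stage $j$ is settled at $t$, the hypothesis $f_j$ errs at least $B$ times before $t$, and $r_l(t)>N_l+k$ for every accepted $l\le j$.*

*Proof.* We use induction on $j$. The case $j=0$ holds because $N_0\ge B$. For $j\ge1$, every error of $g_j$ lies in $E_j$, so the first $N_j$ rounds of $E_j$ precede $t$.

If stage $j$ was rejected, then $f_j$ errs on at least $B$ of those rounds. Moreover, $g_{j-1}=g_j$ has at least $N_{j-1}$ errors before $t$.

If stage $j$ was accepted, then $f_j=g_j$ errs on fewer than $2B$ of those rounds. So $g_{j-1}$ errs on more than $N_j-2B=N_{j-1}$ of them. In addition, $f_j$ has at least $N_j-2B\ge k\ge B$ further errors before $t$, which gives $r_j(t)>N_j+k$.

In both cases the induction hypothesis applies to $g_{j-1}$ and supplies the remaining assertions. ∎

**Claim 18.** *If stage $j$ is accepted and $r_j(t)>N_j$, then stage $j$ is settled at $t$, and $r_l(t)>N_l+k$ for every accepted $l<j$.*

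*Proof.* The first $N_j$ rounds of $E_j$ precede $t$, and $g_{j-1}$ errs on more than $N_{j-1}$ of them. Apply Claim 17 to $j-1$. ∎

*Proof of Theorem 5.* We verify three properties of Algorithm 1.

**It runs online.** From its coins and the rounds before $t$, the predictor can determine in order which stages are settled, and can compute their outcomes and their values $r_j(t)$. By Claim 18, an unsettled stage is either rejected or has $r_j(t)\le N_j$. Such a stage contributes nothing to $\hat y_t$.

**It makes few mistakes.** Let the stream be labeled by $c\in\mathcal H$. We first show that $g_d$ errs fewer than $N_d$ times. Otherwise, Claim 17 with $t=T+1$ shows that all $d$ batches are full and that $f_d$ errs. But Lemma 16 then gives $c\in V_d$ and $\mathrm{Ldim}(V_d)\le0$. So $V_d=\{c\}$ and $f_d=c$, a contradiction.

Now fix a round $t$. By Claim 18, the bits $Y^j_{r_j(t)}$ of the accepted stages, listed in order, consist of ones followed by zeros. The formula for $\hat y_t$ therefore telescopes.

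If there is no zero, then $\hat y_t=g_d(x_t)$. Otherwise, $\hat y_t=g_{j-1}(x_t)$, where $j$ is the first accepted stage whose bit is zero. In this case $r_j(t)\le N_j+k$, and a mistake puts $t$ in $E_j$. So each $j$ accounts for at most $N_j+k$ mistakes.

The total is at most $N_d+d(N_d+k)=O(dn_0+d^2B)$, which is the claimed bound.

**It is private.** Let $\sigma,\sigma'$ differ only in round $i$. Let $o$ denote the outcome of the selection part, consisting of the classes $V_j$ and the acceptance decisions. Given the earlier outcomes, the two versions of $S_j$ are adjacent, and the two versions of $c_j$ differ by at most $1$. By composition, $o$ is $(\varepsilon/3,\delta/3)$-differentially private.

Fix an outcome $o$ that is possible under $\sigma$, and run the prediction part with this $o$ on both streams. The two versions of $E_j$ agree outside round $i$, and $r_j(i)$ is the same for both. A round in which $g_{j-1}$ and $g_j$ disagree belongs to $E_j$. Hence the predictions outside round $i$ are one fixed function of the bits that the sequences $Y^j$ assign to the rounds of $E_j\setminus\{i\}$.

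For an accepted $j$, these bits are identical on the two streams unless $i$ belongs to exactly one version of $E_j$. In that case they are equal-length prefixes of $Y^j_{-r}$ and $Y^j$, where $r=r_j(i)$. There are three possibilities.

- If $r\le N_j$, the deletion amounts to lowering $D_j'$ by one. This costs $(\varepsilon',\delta')$.
- If $r>N_j+k$, the deletion changes nothing.
- If $N_j<r\le N_j+k$, the deletion costs $(\varepsilon/2,\delta/2)$, by stability of the padded ramp for each value of $D'_j$.

By Claim 18 applied to $\sigma$, the third possibility occurs for at most one $j$. The sequences $Y^j$ are independent, so the prediction part costs at most $(2\varepsilon/3,2\delta/3)$.

Finally, fix an event $F$ for the predictions outside round $i$. Let $\kappa(o)$ and $\kappa'(o)$ be its probabilities when the prediction part is run with outcome $o$ on $\sigma$ and on $\sigma'$. We have shown that
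$$\kappa(o)\le\min\{1,e^{2\varepsilon/3}\kappa'(o)\}+2\delta/3$$
for every $o$ that is possible under $\sigma$. Averaging over $o$ and using its privacy gives $\Pr_\sigma[F]\le e^\varepsilon\Pr_{\sigma'}[F]+\delta$. The reverse inequality follows by symmetry. ∎
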